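# Achieving Capacity on All Discrete Memoryless Channels with Reed–Muller Codes and a Lookup Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reed–Muller (RM) codes are known to achieve capacity on sufficiently symmetric channels, and other channels can be symmetrized using shared randomness. We show that neither symmetry nor randomness is needed. For every discrete memoryless channel and every positive rate below its Shannon capacity, there is a lookup table, independent of the blocklength, such that binary RM codes read through the table attain that rate with vanishing block error probability under maximum-likelihood decoding. The same holds over every prime field and, with time sharing, throughout the capacity region of every discrete memoryless multiple-access channel. Without a table, RM codes over a prime field attain the positive rates below the uniform-input mutual information if and only if no nontrivial affine map of the input leaves the output laws unchanged.

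## I. Introduction

Reed–Muller (RM) codes [1], [2] and their non-binary generalizations [3] achieve capacity on erasure channels [4]. On binary memoryless symmetric channels, Reeves and Pfister proved that the bit error rate vanishes below capacity [5], and Abbe and Sandon proved the same for block error [6]. Reeves and Pfister then treated symbol error on non-binary channels [7]. They require either affine symmetry, or a prime alphabet with additive symmetry and a nonsingular overlap matrix. Pfister recently obtained block error bounds under affine symmetry [8].

A general channel has no symmetry, and its optimal input law is not uniform. Gallager's remedy [9, Sec. 6.2] is to send the symbols of a random coset code through a many-to-one map. We show that a plain RM code can replace the random coset code.

Let $p$ be prime and let $B$ be a power of $p$. To *read* a codeword of $\mathrm{RM}_p(r,m)$ through a table $f:\mathbb F_p^B\to\mathcal A$, we list it in lexicographic order, cut it into consecutive groups of $B$ symbols, and apply $f$ to each group. Messages are uniform, decoding is maximum likelihood, and rates are per channel use.

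**Theorem 1.** *Fix a prime $p$, a law $P$ on a finite set $\mathcal A$, and $\epsilon>0$. There are a power $B$ of $p$ and a table $f:\mathbb F_p^B\to\mathcal A$ with the following property. Let $V$ be any memoryless channel with input alphabet $\mathcal A$, and let $0<R\le I(P,V)-\epsilon$. Then every sequence of codes $\mathrm{RM}_p(r_m,m)$, read through $f$ and with rate converging to $R$, has block error probability at most $\exp(-e^{c\sqrt m})$ for some $c>0$ and all large $m$.*

An optimal $P$ gives every positive rate below the Shannon capacity. The next result contains Theorem 1 as the case of one user.

**Theorem 2.** *Fix a prime $p$, independent random variables $A_1,\dots,A_M$ on finite sets $\mathcal A_1,\dots,\mathcal A_M$, and $\epsilon>0$. There are a power $B$ of $p$ and tables $f_j:\mathbb F_p^B\to\mathcal A_j$ with the following property. Suppose that a memoryless multiple-access channel $V$, with output $Y$, and positive rates $R^{(j)}$ satisfy*
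$$\sum_{j\in S}R^{(j)}\le I(A_S;Y\mid A_{S^c})-\epsilon\qquad\text{for every nonempty set $S$ of users.}\tag{1}$$
*If user $j$ reads $\mathrm{RM}_p(r_{j,m},m)$ through $f_j$ with rate converging to $R^{(j)}$, then joint decoding recovers all messages except with probability $\exp(-e^{c\sqrt m})$, for some $c>0$ and all large $m$.*

Time sharing among these schemes, with idle users sending a constant, approaches every point of the capacity region. Our last result replaces the hypotheses of [7, Thm. 1(ii)] by a necessary and sufficient condition.

**Theorem 3.** *Let $W$ be a memoryless channel with input alphabet $\mathbb F_p$, $p$ prime, and uniform-input mutual information $I_s$. Consider codes $\mathrm{RM}_p(r_m,m)$ with rate converging to $R\in(0,I_s)$.*

1. *If the identity is the only map $x\mapsto ax+b$ with $W(\cdot\mid ax+b)=W(\cdot\mid x)$ for all $x$, then the block error probability tends to zero.*
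2. *Otherwise, the symbol error rate is at least $1/4$.*

For example, the set $\{0,1,3\}\subset\mathbb F_{11}$ has trivial affine stabilizer. At any positive limiting rate below the entropy of a Bernoulli$(3/11)$ variable, a random polynomial in $\mathrm{RM}_{11}(r,m)$ is therefore determined, with high probability, by the set of points where its value is $0$, $1$ or $3$.

The proof has three stages. First, we cut a codeword into slices and observe that the earlier slices supply a nearly uniform dither for the next one. This shows that the equivocation is sublinear in the blocklength.

The second stage is the main one. A many-to-one table creates inputs that the channel cannot distinguish. Small equivocation then still allows a short list of distant codewords with identical output laws, which no further channel observations could separate. To exclude this, we resample the transmitted word and a posterior sample together on sets that support very few codewords. This forces the two words to be related, symbol by symbol, by affine maps that preserve the channel.

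The third stage passes from symbol error to block error. The transmitted word cannot be assumed to be zero, so we prove a product inequality for the random codeword itself.

*Comparison with prior work.* Combining [7], [8] with Gallager's map reaches the single-user Shannon capacity if every channel use is scrambled by an independent random affine map known to the receiver. Fixing a good scrambler leaves a non-explicit description whose length is linear in the blocklength. Pfister, Kashyap, Chamberland and Reeves [10] group binary RM symbols into blocks as we do, and use a random scrambler to reach the symmetric capacity of finite-state channels. Other approaches to asymmetric channels are surveyed in [11]. Here the only addition to the RM code is a table of constant size. We do not give an efficient decoder.

Abdelhadi, Sandon, Abbe and Urbanke [12] found the rate region of two binary RM codes on additive-noise multiple-access channels. It can be smaller than the capacity region because the codes are nested. Condition (2) below generalizes their constraint, and our tables make it inactive.

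Lemma 8 adapts the coset-channel argument of [7]. Boosting over subspaces is due to Abbe and Sandon [6], [13], and the use of Finner's inequality for this purpose is due to Pfister [8]. The proof of Lemma 6 uses the entropy form of Brascamp–Lieb inequalities [14], the extremality of subgroups [15], and a doubling argument in the manner of [16]. To our knowledge, the resampling argument in Lemma 10 is new.

*Notation.* Logarithms are base $p$, and limits are taken as $m\to\infty$. Words are written in boldface. The restriction of $\boldsymbol X$ to a set $A$ is $X_A$, the complement of $A$ is $\bar A$, and $X_{\sim0}$ omits position $0$. We identify $\mathbb F_p$ with $\{0,\dots,p-1\}$, and $|a|$ is the integer sum of the entries of $a$.

## II. Channels

Let $\mathcal X=\mathbb F_p^K$ and $q=p^K$. A channel $W$ has input alphabet $\mathcal X$ and an arbitrary measurable output space.

### A. Labels and Rigidity

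The *label* of an input $x$ is its output law $\phi(x)=W(\cdot\mid x)$.

**Definition 1.** The channel is *rigid* if the identity is the only invertible affine map $\alpha$ of $\mathcal X$ with $\phi\circ\alpha=\phi$.

The word "invertible" can be dropped. Indeed, if $\phi\circ\alpha=\phi$, then $\phi$ is invariant under translation by the kernel of the linear part of $\alpha$. A rigid channel may have many inputs with the same label.

### B. Admissible Rates

Let $X$ be uniform on $\mathcal X$, with output $Y$. For a subspace $L\subseteq\mathcal X$, put
$$I(L)=I(X;Y\mid X+L).$$
By the chain rule, $I(L)$ is nondecreasing in $L$.

Given positive rates $R_1,\dots,R_K$, let $R(L)$ be the minimum of $\sum_{k\in J}R_k$ over the sets $J$ of coordinates onto which $L$ projects injectively. The rates are *admissible* for $W$ if
$$R(L)<I(L)\qquad\text{for every subspace }L\ne0.\tag{2}$$
Taking $L$ to be a coordinate axis shows that $R_k<1$. Admissibility survives a small change in the rates, and it survives erasing the output with small probability.

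### C. Lookup Tables

**Lemma 4.** *Fix $p$, $A_1,\dots,A_M$ and $\epsilon$ as in Theorem 2. For all large $B$ there are tables $f_j:\mathbb F_p^B\to\mathcal A_j$ such that, whenever (1) holds, the channel*
$$W(\cdot\mid x_1,\dots,x_M)=V(\cdot\mid f_1(x_1),\dots,f_M(x_M))$$
*on $\mathbb F_p^{MB}$ is rigid, and giving rate $R^{(j)}/B$ to each coordinate of $x_j$ is admissible.*

All lemmas are proved in the appendices.

## III. Codes

### A. Products of Reed–Muller Codes

The code $\mathrm{RM}(r,m)=\mathrm{RM}_p(r,m)$ consists of the polynomial functions of degree at most $r$ on $\mathbb F_p^m$. It has length $N=p^m$. Its rate $\rho(r,m)$ is the probability that $|a|\le r$ for uniform $a\in\mathbb F_p^m$. With $\mu=(p-1)/2$ and $\sigma^2=(p^2-1)/12$, the Berry–Esseen theorem gives
$$\rho(r,m)=\Phi\Big(\frac{r-\mu m}{\sigma\sqrt m}\Big)+O(m^{-1/2}),\tag{3}$$
where $\Phi$ is the standard normal distribution function. Separating $s$ variables $z$ from the others gives
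$$\mathrm{RM}(r,m)=\bigoplus_{a\in\mathbb F_p^s}z^a\,\mathrm{RM}(r-|a|,m-s).\tag{4}$$

**Condition 1 (Code).** The word $\boldsymbol X$ is uniform on $\mathcal C=\prod_{k=1}^K\mathrm{RM}(r_k,m)\subseteq\mathcal X^N$, and $\rho(r_k,m)\to R_k\in(0,1)$.

The restriction of $\boldsymbol X$ to an affine subspace of codimension $s$ is uniform on $\prod_k\mathrm{RM}(r_k,m-s)$. Since RM codes are nested, the symbols of $\boldsymbol X$ on an information set of the smallest component are independent and uniform.

### B. Sets That Support Few Codewords

Write positions as $(t,w)\in\mathbb F_p^{m-b}\times\mathbb F_p^b$, where $1\le b<m$. A *row set* with parameters $(\delta,b)$ is a random set $E=T\times\mathbb F_p^b$, where $T$ contains each $t$ independently with probability $\delta$. Row sets are always independent of the codeword and the channel. Let $\mathcal C[E]$ be the subcode of words that vanish outside $E$.

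A collection of random words and sets is *stationary* if its joint law is invariant under translations of $\mathbb F_p^m$. The next lemma says that $\mathcal C[E]$ can be made small while remaining rich enough to randomize the symbols in $E$.

**Lemma 5.** *Assume Condition 1.*

*(a) If $(\boldsymbol X,\Lambda)$ is stationary, then $(\min_kR_k)\,I(X_0;\Lambda)\le I(\boldsymbol X;\Lambda)/N+o(1)$.*

*(b) Fix $0<\delta<1-\max_kR_k$. For $\beta\in(0,1)$ there are $\gamma(\beta),\kappa(\beta)>0$, with $\gamma(\beta)\to0$ as $\beta\to0$, such that the following holds. A row set $E$ with parameters $(\delta,\lfloor\beta m\rfloor)$ satisfies $\mathbb E\dim\mathcal C[E]\le\gamma(\beta)N$ for large $m$. Moreover, if $(\boldsymbol X,E,\Lambda)$ is stationary, then*
$$\kappa(\beta)\,I(X_0;E,X_{\bar E},\Lambda\mid 0\in E)\le \tfrac1N I(\boldsymbol X;\Lambda\mid E,X_{\bar E})+o(1).$$

### C. A Product Inequality

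**Lemma 6.** *Assume Condition 1, and let $\boldsymbol Y$ be a memoryless observation of $\boldsymbol X$. There is $c_0>0$ such that the following holds for large $m$. Let $\mathfrak F$ be the family of linear subspaces of $\mathbb F_p^m$ of codimension $s$, where $1\le s<m$, and put $\lambda=c_0p^s/\sqrt m$. For positive bounded functions $g_F$ of $(X_F,Y_{F\setminus0})$,*
$$\mathbb E\Big[\prod_{F\in\mathfrak F}g_F^{\lambda/|\mathfrak F|}\,\Big|\,X_0\Big]\le\prod_{F\in\mathfrak F}\mathbb E[g_F\mid X_0]^{\lambda/|\mathfrak F|}.$$

## IV. Main Results

### A. Decoding Product Codes

**Condition 2 (Channel).** The word $\boldsymbol Y$ is a memoryless observation of $\boldsymbol X$ through $W$, and $R_1,\dots,R_K$ are admissible for $W$.

**Theorem 7.** *Under Conditions 1 and 2, the sequence of labels $(\phi(X_i))_i$ can be recovered from $\boldsymbol Y$ except with probability $\exp(-e^{c\sqrt m})$, for some $c>0$ and all large $m$. If $W$ is rigid, the same holds for $\boldsymbol X$.*

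The next three lemmas assume both conditions. Choose $0<\delta_0<1-\max_kR_k$ so that
$$(1-\delta_0)I(L)>R(L)+K\delta_0\qquad\text{for every }L\ne0.\tag{5}$$
We begin with a dithered system in which a row set of outputs is withheld.

**Lemma 8.** *Let $\boldsymbol D$ be uniform on $\mathcal X^N$ and independent of $\boldsymbol X$, and let $\tilde{\boldsymbol Y}$ be the output of $W$ on input $\boldsymbol X+\boldsymbol D$. For an independent row set $E$ with $0\le\delta\le\delta_0$ and any $b$,*
$$H(X_{\bar E}\mid\tilde Y_{\bar E},D_{\bar E},E)=o(N).$$

The dither can then be removed.

**Lemma 9.** *For fixed $\beta\in(0,1)$, fixed $0\le\delta\le\delta_0$, and a row set $E$ with parameters $(\delta,\lfloor\beta m\rfloor)$,*
$$H(X_{\bar E}\mid Y_{\bar E},E)=o(N).$$

The case $\delta=0$ bounds the equivocation. The case $\delta>0$ is what lets us separate inputs with equal labels.

**Lemma 10.** *(a) The label $\phi(X_0)$ can be estimated from $Y_{\sim0}$ with error probability $o(1)$. (b) If $W$ is rigid, so can $X_0$.*

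### B. Proof of Theorem 7

Let $s=\lfloor c_1\sqrt m\rfloor$. By (3), the rates of the code restricted to a subspace $F$ of codimension $s$ converge, and they are admissible if $c_1>0$ is small. Lemma 10 gives an estimate of $\phi(X_0)$, or of $X_0$ in the rigid case, from $Y_{F\setminus0}$. Let $e_F$ indicate that this estimate is wrong.

Since $X_0$ is uniform, $\mathbb E[e_F\mid X_0]=o(1)$, uniformly in $F$. Hence $g_F=\exp(4e_F)$ has conditional mean at most $e$ for large $m$. Lemma 6 and Markov's inequality give
$$\mathbb P\Big[\frac1{|\mathfrak F|}\sum_Fe_F\ge\frac12\Big]\le e^{-2\lambda}e^{\lambda}=e^{-\lambda}.$$
So a majority vote fails at position $0$ with probability at most $e^{-\lambda}$. By translation invariance, the block error probability is at most $Ne^{-\lambda}$, which has the stated form. ∎

### C. Proof of Theorems 1 and 2

Take $B=p^s$ large enough for Lemma 4. Apply (4) to the $s$ variables that vary within a group. Each group of $B$ symbols is then a fixed invertible linear image of one symbol of $\prod_a\mathrm{RM}(r-|a|,m-s)$. Precompose the tables of Lemma 4 with the inverse of this linear map.

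The users now jointly send a product of $K=MB$ RM codes over the channel $W$ of Lemma 4. By (3), each component of user $j$ has limiting rate $R^{(j)}/B$. Theorem 7 applies. ∎

### D. Proof of Theorem 3

For $K=1$, admissibility means $R<I_s$, so part 1 follows from Theorem 7. Otherwise, let $\alpha\ne\mathrm{id}$ be an invertible affine map with $\phi\circ\alpha=\phi$. Acting symbolwise, it permutes the code, so $(\alpha\boldsymbol X,\boldsymbol Y)$ has the law of $(\boldsymbol X,\boldsymbol Y)$. Any estimate therefore equals $X_0$ and $\alpha X_0$ with the same probability. Since $\mathbb P[\alpha X_0=X_0]\le1/2$, that probability is at most $3/4$. ∎

## Appendix A. Proofs of Results in Section II

*Proof of Lemma 4.* We may assume that each $A_j$ has full support. Put $I_S=I(A_S;Y\mid A_{S^c})$ and $H_0=\sum_j\log|\mathcal A_j|$, so that $\epsilon\le I_S\le H_0$. Choose $\theta\in(0,1)$ with $3\theta H_0\le\epsilon/2$.

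**A comparison ensemble.** For a nonempty set $S$ of users, draw one copy of $A_{S^c}$ and independent copies $A_S^{(v)}$ for $v\in\mathbb F_p^d$. Let $\iota_d(S)$ be the mutual information, given these draws, between a uniform $v$ and the output on input $(A_S^{(v)},A_{S^c})$.

Choose $d$ so large that, for every $S$, the empirical law of the $A_S^{(v)}$ is at least $1-\theta$ times the law of $A_S$ with probability at least $1-\theta$. Mutual information is concave and nonnegative in the input law, so $\iota_d(S)\ge(1-\theta)^2I_S$. Since the coordinates of $v$ are independent, the chain rule gives $\iota_d(S)\le d\,\iota_1(S)$.

**Choice of tables.** Draw all entries $f_j(x)$ independently with the law of $A_j$, and write $f=(f_1,\dots,f_M)$. Let $\pi_j$ be the projection onto the coordinates of user $j$. A nonzero subspace $L'$ has *type $S$* if $\pi_j$ is injective on it for $j\in S$ and zero on it for $j\notin S$. Every line has a type. We claim that, with probability tending to one as $B\to\infty$:

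1. For every $L'$ of type $S$ and dimension at most $d$, and for uniform $x$, each value of $(f(x+v))_{v\in L'}$ has at least $1-\theta$ times its probability in the comparison ensemble.
2. For every invertible affine $\alpha\ne\mathrm{id}$, there is a nonempty $S$ such that every pair of channel inputs agreeing outside $S$ occurs as $(f(x),f(\alpha x))$.

In the first statement, the mean of each frequency is exactly its ensemble probability. In the second, $\alpha$ moves at least half of all points. So some nonempty $S$ is the exact set of users at which $x$ and $\alpha x$ differ for at least a $2^{-M-1}$ fraction of $x$. The mean frequency of each required pair is then bounded below by a positive constant.

In both cases, changing one of the $Mp^B$ table entries changes a frequency by $O(p^{-B})$. McDiarmid's inequality bounds each failure probability by $\exp(-\Omega(p^B))$, and there are $p^{O(B^2)}$ events. This proves the claim. Fix such tables, and note that their choice does not involve $V$.

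**Rigidity.** Since $I_S>0$, two channel inputs agreeing outside $S$ have different output laws. Statement 2 therefore implies that $W$ is rigid.

**Admissibility.** By statement 1, $I(L')\ge(1-\theta)\iota_{\dim L'}(S)$ for the subspaces it covers. Thus $I(L')\ge I_S-\epsilon/2$ when $\dim L'=d$, and $I(L')\ge\epsilon/(2d)$ for every line.

Given $L\ne0$, start with $L_1=L$ and with $S$ the set of all users. While some $j\in S$ has $\dim\pi_jL_1<d+M$, replace $L_1$ by $L_1\cap\ker\pi_j$ and delete $j$ from $S$. At the end, $L_1$ is supported on the users in $S$ and has codimension at most $M(d+M)$ in $L$. So $L$ projects injectively onto the coordinates of those users together with at most $M(d+M)$ others. For large $B$,
$$R(L)\le\sum_{j\in S}R^{(j)}+\frac{M(d+M)H_0}{B}<\sum_{j\in S}R^{(j)}+\frac{\epsilon}{2d}.$$

If $S$ is empty, any line in $L$ proves (2). Otherwise, draw $d$ uniform vectors from $L_1$. For each $j\in S$, their images under $\pi_j$ are dependent with probability at most $p^{-M}$. Since $Mp^{-M}<1$, the space $L$ contains a $d$-dimensional subspace of type $S$. Then $I(L)\ge I_S-\epsilon/2>R(L)$ by (1). ∎

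## Appendix B. Proofs of Results in Section III

The facts (F1)–(F5) used below are listed in Appendix D.

*Proof of Lemma 5.* For (a), let $J$ be an information set of the smallest component. The symbols on $J$ are independent, so $\sum_{i\in J}I(X_i;\Lambda)\le I(\boldsymbol X;\Lambda)$. The terms are equal by stationarity.

For (b), put $b=\lfloor\beta m\rfloor$ and $\ell=m-b$, and expand in the variables $w$ using (4). A word vanishes outside $E$ exactly when all its coefficients vanish outside $T$. By (F4), (3) and the central limit theorem,
$$\frac{\mathbb E\dim\mathcal C[E]}N\longrightarrow\sum_k\mathbb E\Big[\Phi\Big(\frac{\Phi^{-1}(R_k)-\sqrt\beta\,G}{\sqrt{1-\beta}}\Big)+\delta-1\Big]_+,$$
where $G$ is standard normal. As $\beta\to0$, this tends to $\sum_k(R_k+\delta-1)_+=0$. Let $\gamma(\beta)$ be the displayed limit plus $\beta$.

Next choose $d=\mu\ell+O(\sqrt m)$ with $\rho(d,\ell)\ge1-\delta/2$, and put $r_0=\min_kr_k-d$. By (3), $\rho(r_0,b)$ is bounded away from zero. Each component of $\mathcal C[E]$ contains
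$$\mathrm{RM}(d,\ell)[T]\otimes\mathrm{RM}(r_0,b).$$

Form $T'$ by keeping each point of $T$ with probability $1/2$. Let $J_0$ be a uniform translate of an information set of $\mathrm{RM}(r_0,b)$, and put $J=T'\times J_0$. These choices use fresh randomness. Given $E$, each of its points lies in $J$ with probability $\rho(r_0,b)/2$.

The rank of $\mathrm{RM}(d,\ell)[T]$ on $T'$ is $\dim\mathrm{RM}(d,\ell)[T]-\dim\mathrm{RM}(d,\ell)[T\setminus T']$. By (F4), its mean is $\mathbb E|T'|-o(p^\ell)$. Hence $H(X_J\mid E,J,X_{\bar E})=K\,\mathbb E|J|-o(N)$, and so
$$H(X_J\mid E,J,X_{\bar E},\Lambda)\ge K\,\mathbb E|J|-I(\boldsymbol X;\Lambda\mid E,X_{\bar E})-o(N).$$
Bound the left side by the sum of the symbol entropies and average over $J$. Stationarity gives
$$\tfrac12\rho(r_0,b)\,\delta N\,I(X_0;E,X_{\bar E},\Lambda\mid0\in E)\le I(\boldsymbol X;\Lambda\mid E,X_{\bar E})+o(N).\qquad∎$$

*Proof of Lemma 6.* Let $r$ be one of the $r_k$, and let $\mathcal C_0$ be the subcode of $\mathrm{RM}(r,m)$ vanishing at the origin.

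**Invariant subspaces.** We first show that every proper subspace $\mathcal D\subset\mathcal C_0$ invariant under $\mathrm{GL}(m,p)$ has codimension at least $c_0N/\sqrt m$, for some constant $c_0\in(0,1]$. By the local limit theorem, there are $\Omega(N/\sqrt m)$ reduced monomials of each degree $r+O(1)$, in $m$ or in $m-1$ variables.

Consider the polynomials $g\in\mathrm{RM}(r-p+1,m-1)$ for which $\mathbf 1[z_1=1]\,g(z_2,\dots,z_m)$ lies in $\mathcal D$. They form an affine-invariant code. If it is proper, (F5) places it inside $\mathrm{RM}(r-p,m-1)$, and the bound follows.

Otherwise, invariance puts the analogous words for every hyperplane missing the origin in $\mathcal D$. For $a\ge1$ we have $z_i^a=\sum_{c\ne0}c^a\mathbf 1[z_i=c]$, so $\mathcal D$ contains all nonconstant monomials of degree at most $r-p+2$. Let $j$ be least with $\mathcal C_0\cap\mathrm{RM}(j,m)\not\subseteq\mathcal D$. Then $r-p+2<j\le r$.

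The span of $\mathcal D\cap\mathrm{RM}(j,m)$ and the constants is a proper subspace of $\mathrm{RM}(j,m)$ containing $\mathrm{RM}(j-1,m)$. It is therefore also invariant under translations, and by (F5) it equals $\mathrm{RM}(j-1,m)$. The bound follows again.

**An entropy inequality.** Let $U$ be the uniform law on $\mathcal C_0$. For a law $P$ on $\mathcal C_0$, let $P_F$ be the law of the restriction to $F$, and set
$$\Gamma(P)=\frac{\lambda}{|\mathfrak F|}\sum_FD(P_F\|U_F)-D(P\|U).$$
We claim that $\Gamma\le0$. Let $\boldsymbol Z,\boldsymbol Z'$ be independent with maximizing laws, and put $\boldsymbol S=\boldsymbol Z+\boldsymbol Z'$. Then
$$H(\boldsymbol Z)+H(\boldsymbol Z')=H(\boldsymbol S)+H(\boldsymbol Z\mid\boldsymbol S),\qquad H(Z_F)+H(Z'_F)\ge H(S_F)+H(Z_F\mid\boldsymbol S).$$
Thus $2\max\Gamma\le\Gamma(P_{\boldsymbol S})+\mathbb E\,\Gamma(P_{\boldsymbol Z\mid\boldsymbol S})$, and the law of $\boldsymbol S$ is also a maximizer.

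Choose a maximizer $P$ of greatest entropy. For $g\in\mathrm{GL}(m,p)$, its image $gP$ is a maximizer too. Taking $\boldsymbol Z\sim P$ and $\boldsymbol Z'\sim gP$ gives $H(\boldsymbol S)=H(\boldsymbol Z)$, so $\boldsymbol S$ is independent of $\boldsymbol Z'$. Hence $P$ is invariant under differences of points in the support of $gP$.

The case $g=\mathrm{id}$ shows that $P$ is uniform on a coset of a subspace $\mathcal D$, and the general case shows that $\mathcal D$ is invariant. If $\mathcal D=\mathcal C_0$, then $\Gamma(P)=0$. Otherwise,
$$\Gamma(P)\le\lambda Np^{-s}-\operatorname{codim}\mathcal D\le0.$$

**The product form.** For positive functions $g_F$ of the restrictions, take $P$ proportional to $\prod_Fg_F^{\lambda/|\mathfrak F|}$. The claim and the Gibbs variational inequality give
$$\log\mathbb E_U\prod_Fg_F^{\lambda/|\mathfrak F|}\le\frac\lambda{|\mathfrak F|}\sum_F\big(\mathbb E_P\log g_F-D(P_F\|U_F)\big)\le\frac\lambda{|\mathfrak F|}\sum_F\log\mathbb E_Ug_F.\tag{6}$$

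To prove the lemma, first condition on $\boldsymbol X$. The outputs are independent, and each nonzero position lies in at most a $p^{-s}$ fraction of $\mathfrak F$. Since $\lambda\le p^s$, (F3) integrates out the outputs. Given $X_0$, the $K$ components of $\boldsymbol X-X_0\mathbf 1$ are independent and uniform on their codes $\mathcal C_0$. Integrate them out one at a time using (6). ∎

## Appendix C. Proofs of Results in Section IV

*Proof of Lemma 8.* Reveal each $X_i$ to the receiver independently with probability $\eta>0$. This changes the entropy by at most $K\eta N$, so it suffices to prove the lemma for the enhanced channel with $\eta$ fixed. Suppose that it fails along a subsequence.

Let $O_i$ consist of $D_i$, $\tilde Y_i$, and $X_i$ if it is revealed. Let $\boldsymbol O(\tau)$ be the observations outside $E$, each erased independently with probability $\tau$. All entropies below are conditional on $E$, and statements about position $0$ are also conditional on $0\notin E$. By (F1), the function $h(\tau)=H(\boldsymbol X\mid\boldsymbol O(\tau))/N$ is convex, with
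$$h'(\tau)=(1-\delta)\,I(X_0;O_0\mid O_{\sim0}(\tau)).$$

**Restriction to a hyperplane.** For a hyperplane $F$ through the origin, put $h_F(\tau)=H(X_F\mid O_F(\tau))/|F|$. Summing over the $p$ translates $F'$ of $F$,
$$N\!\int_0^1(h_F'-h')\,d\tau=\sum_{F'}I(X_{F'};O_{F'}(0))-I(\boldsymbol X;\boldsymbol O(0))\le\sum_{F'}H(X_{F'})-H(\boldsymbol X)=o(N).$$
The inequality is data processing for the divergence between a joint law and the product of its marginals. The last step is (3).

Let $\Psi$ be the posterior law of $X_0$ given $O_{\sim0}(\tau)$, and let $\Psi_F$ be the posterior given $O_{F\setminus0}(\tau)$. Then
$$\frac{h_F'-h'}{1-\delta}=I(O_0;O_{\sim0}(\tau)\mid O_{F\setminus0}(\tau))\ge\eta\,\mathbb E\,D(\Psi\|\Psi_F).$$
By Pinsker's inequality, $\int_0^1\mathbb E\|\Psi-\Psi_F\|^2d\tau=o(1)$, uniformly in $F$.

**Concentration.** Let $Z_i$ consist of $X_i+D_i$, $\tilde Y_i$, and the reveal and erasure indicators at $i$. These variables are i.i.d. and independent of $\boldsymbol X$. Together with $T$, they determine the likelihood of $\boldsymbol X+\boldsymbol c$ for each $\boldsymbol c\in\mathcal C$. So the centered posterior $\psi=\Psi(X_0+\cdot)$ is a function of the independent variables $(Z_i)_{i\ne0}$ and $(\mathbf 1[t\in T])_{t\ne0}$. The centered version of $\Psi_F$ uses only the positions in $F$ and the rows that meet $F$.

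Choose one of the two groups of variables, $t$ or $w$, by a fair coin, and let $F$ be the kernel of a uniform nonzero linear form in that group. Each of the independent variables is unused with probability at least $1/4$. By (F2), $\int_0^1\operatorname{Var}(\psi)\,d\tau\to0$.

Pass to a subsequence on which $h$ converges uniformly to a convex function $h_\infty$ and $\operatorname{Var}(\psi)\to0$ for almost every $\tau$. Fix such a $\tau>0$ at which $h_\infty$ is differentiable, so that $h'(\tau)\to h_\infty'(\tau)$. By (5), we can take $\tau$ small enough that
$$(1-\tau)(1-\delta)I(L)>R(L)+K\delta\qquad\text{for every }L\ne0.\tag{7}$$
On a further subsequence, $\psi$ converges in probability to a fixed law $\psi_*$.

Draw $X_0'$ from $\Psi$. Since $(X_0',\Psi)$ has the law of $(X_0,\Psi)$, the translate $\Psi(X_0'+\cdot)$ also converges to $\psi_*$. The difference $X_0'-X_0$ has limiting law $\psi_*$. Hence $\psi_*$ is invariant under translation by every point of its support, so it is uniform on a subspace $L$. Continuity of mutual information in the input law gives
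$$h_\infty'(\tau)\ge(1-\delta)I(L),$$
because dithering does not change $I(L)$ and revealing symbols can only increase it.

**The subspace is zero.** Put $\boldsymbol Q=(X_i+L)_{i\notin E}$. Fano's inequality and stationarity give $H(\boldsymbol Q\mid\boldsymbol O(\tau))=o(N)$. Thus the convex function $g(u)=H(\boldsymbol X\mid\boldsymbol O(u),\boldsymbol Q)/N$ equals $h(u)-o(1)$ on $[0,\tau]$. Comparing slopes on the two sides of $\tau$ yields
$$g(1)-g(\tau)\ge(1-\tau)h_\infty'(\tau)-o(1).$$
On the other hand,
$$g(1)=\frac{H(\boldsymbol X\mid\boldsymbol Q)}N\le K\delta+\frac{\dim(\mathcal C\cap L^N)}N\le K\delta+R(L)+o(1).$$
By (7), $L=0$. But then $\boldsymbol Q=X_{\bar E}$ has conditional entropy $o(N)$, which contradicts our supposition. ∎

*Proof of Lemma 9.* Let $z$ consist of $s=\lfloor m^{3/4}\rfloor$ of the variables $w$. Fixing $z$ gives a slice $\boldsymbol X^z$ of length $N'=p^{m-s}$. The set $E$ meets every slice in the same row set $E'$.

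In (4), we may replace $z^a$ by the Newton polynomial $\prod_j\binom{z_j}{a_j}$. This polynomial vanishes unless $a\le z$ coordinatewise, and it equals $1$ at $z=a$. Order the slices lexicographically. Inverting the triangular system shows that $\boldsymbol X^z$ plus a fixed linear combination of earlier slices lies in
$$\mathcal C^z=\prod_k\mathrm{RM}(r_k-|z|,m-s).$$

For the rest of this proof, entropies are conditional on $E$, and words inside them are restricted to the complement of $E'$. Let $S^z$ be the coset of the restricted slice modulo the restriction of $\mathcal C^z$. The earlier restricted slices determine $S^z$. By the chain rule, the entropy in the lemma is at most
$$\sum_zH(\boldsymbol X^z\mid S^z,\boldsymbol Y^z).\tag{8}$$

Each slice is uniform on $\prod_k\mathrm{RM}(r_k,m-s)$. Since $s/\sqrt m\to\infty$, all these component rates tend to one. So the symbols of a slice are independent and uniform outside a fixed set $A$ of size $o(N')$.

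Let $\boldsymbol Z$ be an independent word, uniform on $A$ and zero elsewhere. Then $\hat{\boldsymbol X}=\boldsymbol X^z+\boldsymbol Z$ is uniform on $\mathcal X^{N'}$. Its coset $\hat S$ is determined by $(S^z,\boldsymbol Z)$. A channel output $\hat{\boldsymbol Y}$ for it can be simulated from $(\boldsymbol Y^z,X_A^z,\boldsymbol Z)$ by redrawing the outputs on $A$. Therefore
$$H(\boldsymbol X^z\mid S^z,\boldsymbol Y^z)\le K|A|+H(\boldsymbol X^z\mid S^z,\boldsymbol Y^z,X_A^z,\boldsymbol Z)\le o(N')+H(\hat{\boldsymbol X}\mid\hat S,\hat{\boldsymbol Y}).$$
A uniform word with known coset is equivalent to a codeword with a known uniform dither. So the last entropy is exactly the one in Lemma 8 for the code $\mathcal C^z$.

All but an $o(1)$ fraction of the $z$ satisfy $\big||z|-\mu s\big|\le m^{0.45}$. By (3), the component rates of $\mathcal C^z$ converge to $R_1,\dots,R_K$ uniformly over these $z$. Applying Lemma 8 to the worst such $z$ for each $m$ shows that their terms in (8) are uniformly $o(N')$. The other terms contribute $o(N)$ in total. ∎

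*Proof of Lemma 10(a).* Let $h(\tau)=H(\boldsymbol X\mid\boldsymbol Y(\tau))/N$, where each output is erased with probability $\tau$. For small fixed $\tau>0$ the rates remain admissible, so Lemma 9 with $\delta=0$ gives $h(\tau)=o(1)$. By (F1),
$$\mathbb E\,D\big(\phi(X_0)\,\big\|\,P_{Y_0\mid Y_{\sim0}}\big)=I(X_0;Y_0\mid Y_{\sim0})=h'(0)\le h(\tau)/\tau=o(1).$$
There are finitely many labels. By Pinsker's inequality, the label nearest to $P_{Y_0\mid Y_{\sim0}}$ in total variation is correct with probability $1-o(1)$. ∎

*Proof of Lemma 10(b).* It suffices to estimate $X_0$ from all of $\boldsymbol Y$. Indeed, we can apply that result to $W$ with a small erasure probability, which is still rigid, and condition on position $0$ being erased.

Draw $\boldsymbol X'$ from the posterior law of $\boldsymbol X$ given $\boldsymbol Y$. The pair $(\boldsymbol X,\boldsymbol X')$ is exchangeable and stationary. By part (a),
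$$\mathbb P[\phi(X_0)\ne\phi(X_0')]=o(1).\tag{9}$$
We will show that $\mathbb P[X_0\ne X_0']=o(1)$.

Set $\delta=\delta_0$, and let $E$ be an independent row set as in Lemma 9. Given $(E,X_{\bar E})$, the outputs $Y_{\bar E}$ are independent of $\boldsymbol X$. Hence
$$I(\boldsymbol X;X'_{\bar E}\mid E,X_{\bar E})\le I(\boldsymbol X;X'_{\bar E}\mid E,X_{\bar E},Y_{\bar E})\le H(X'_{\bar E}\mid E,Y_{\bar E})=o(N).\tag{10}$$
The same bound holds with $\boldsymbol X$ and $\boldsymbol X'$ exchanged.

**Constants.** Fix $\varepsilon>0$, and choose $n$ with $q(1-1/q)^n<\varepsilon$. Call a conditional law *$\varepsilon$-uniform* if its expected total variation distance from the uniform law is at most $\varepsilon$. By Pinsker's inequality, there is $\theta>0$ such that information at most $2\theta$ about a uniform symbol leaves it $\varepsilon\delta^2$-uniform. Using Lemma 5, choose first $\beta_1$ and then $\beta_2$ so that, with $\gamma_j=\gamma(\beta_j)$,
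$$4\gamma_1\le\theta\min_kR_k,\qquad n\gamma_2\le\gamma_1,\qquad 2n\gamma_2\le\theta\kappa(\beta_1).$$
Let $E_1,E_2$ be independent row sets with parameters $(\delta,\lfloor\beta_jm\rfloor)$.

**Step 1: $X_0'$ is a function of $X_0$ and a short description.** Let $(\boldsymbol X^j,\boldsymbol X'^j)$, for $1\le j\le n$, be conditionally independent copies of $(\boldsymbol X,\boldsymbol X')$ given $\mathcal F_2=(E_2,X_{\bar E_2},X'_{\bar E_2})$. The differences
$$\boldsymbol e^j=\boldsymbol X^j-\boldsymbol X,\qquad\boldsymbol e'^j=\boldsymbol X'^j-\boldsymbol X'$$
lie in $\mathcal C[E_2]$. Let $\Lambda$ consist of $E_2$ and these $2n$ words. Then $H(\Lambda\mid E_2)\le2n\gamma_2N$.

Define a map $\alpha:\mathcal X\to\mathcal X$, depending only on $\Lambda$, as follows. If there is a unique $x'$ with
$$\phi(x'+e_0'^j)=\phi(x+e_0^j)\qquad(1\le j\le n),\tag{11}$$
set $\alpha(x)=x'$. Otherwise set $\alpha(x)=0$.

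Condition on $0\in E_2$. By (9) applied to each copy, $(x,x')=(X_0,X_0')$ satisfies (11) with probability $1-o(1)$. By (10) and Lemma 5(b), the law of $X_0'$ given $\mathcal F_2$ is $o(1)$-uniform. So the values $X_0'^j$, and hence the values $e_0'^j$, cover $\mathcal X$ except with probability $\varepsilon+o(1)$. When they do, two solutions $x'$ of (11) differ by a translation that preserves $\phi$, and rigidity makes them equal. Thus
$$\mathbb P[X_0'\ne\alpha(X_0)\mid0\in E_2]\le\varepsilon+o(1).\tag{12}$$

**Step 2: resample while keeping $\alpha$ fixed.** Take $E_1$ independent of everything in Step 1, and put $\mathcal F_1=(E_1,X_{\bar E_1},X'_{\bar E_1},\Lambda)$. By (10) and the entropy bound on $\Lambda$,
$$I(\boldsymbol X;X'_{\bar E_1},\Lambda\mid E_1,X_{\bar E_1})\le2n\gamma_2N+o(N).$$
Lemma 5(b) gives $I(X_0;\mathcal F_1\mid0\in E_1)\le\theta+o(1)$.

Let $(\hat{\boldsymbol X},\hat{\boldsymbol X}')$ be a conditionally independent copy of $(\boldsymbol X,\boldsymbol X')$ given $\mathcal F_1$. The differences $\boldsymbol c=\hat{\boldsymbol X}-\boldsymbol X$ and $\boldsymbol c'=\hat{\boldsymbol X}'-\boldsymbol X'$ lie in $\mathcal C[E_1]$. Put $\Theta=(E_1,\Lambda,\boldsymbol c,\boldsymbol c')$. The row sets are independent of $\boldsymbol X$, so
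$$I(\boldsymbol X;\Theta)\le H(\Theta\mid E_1,E_2)\le(2n\gamma_2+2\gamma_1)N\le4\gamma_1N.$$
Lemma 5(a) gives $I(X_0;\Theta)\le\theta+o(1)$.

From now on, condition on the event $0\in E_1\cap E_2$. It has probability $\delta^2$, it is determined by each of $\mathcal F_1$ and $\Theta$, and it is independent of $(\boldsymbol X,\boldsymbol X')$. For large $m$, the two information bounds imply:

1. The law of $X_0$ given $\Theta$ is $\varepsilon$-uniform.
2. The law of $X_0$ given $\mathcal F_1$ is $\varepsilon$-uniform. By conditional independence, so is the law of $c_0$ given $\mathcal F_1$.

**Step 3: $\alpha$ is the identity.** The resampled pair has the same joint law with $\mathcal F_1$ as the original pair, so it also satisfies (12). Together with (9), this shows that the equations
$$\alpha(x+c_0)-\alpha(x)=c_0',\qquad\phi(\alpha(x))=\phi(x)\tag{13}$$
hold at $x=X_0$ except with probability $2\varepsilon+o(1)$. The triple $(\alpha,c_0,c_0')$ is a function of $\Theta$. By statement 1, (13) holds at an independent uniform $x$ except with probability $3\varepsilon+o(1)$. It therefore holds at every $x$ except with probability $3q\varepsilon+o(1)$.

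The vectors $v$ for which $\alpha(x+v)-\alpha(x)$ does not depend on $x$ form a subgroup $G_\alpha$. We have just shown that $\mathbb P[c_0\notin G_\alpha]\le3q\varepsilon+o(1)$. Since $p$ is prime, $G_\alpha=\mathcal X$ exactly when $\alpha$ is affine. Otherwise $G_\alpha$ contains at most half of $\mathcal X$. As $\alpha$ is a function of $\mathcal F_1$, statement 2 gives
$$\tfrac12\,\mathbb P[\alpha\text{ is not affine}]-\varepsilon\le3q\varepsilon+o(1).$$

By rigidity, an affine $\alpha$ that satisfies (13) everywhere is the identity. Combining these bounds with (12),
$$\mathbb P[X_0\ne X_0']\le(9q+3)\varepsilon+o(1).$$
Since $\varepsilon$ is arbitrary, the proof is complete. ∎

## Appendix D. Auxiliary Results

**(F1) EXIT derivative** (see the area theorem in [7]). Let $\boldsymbol Y$ be a memoryless observation of $\boldsymbol X$, and let $\boldsymbol Y(\tau)$ erase each output independently with probability $\tau$. For any function $Q$ of $\boldsymbol X$,
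$$\frac d{d\tau}H(\boldsymbol X\mid\boldsymbol Y(\tau),Q)=\sum_iI(X_i;Y_i\mid Y_{\sim i}(\tau),Q).$$
This follows by differentiating in each erasure probability separately. Given $X_i$, the output $Y_i$ is independent of everything else, so each term is nondecreasing in $\tau$ and the entropy is convex.

**(F2) Efron–Stein inequality for random subsets.** Let $\psi$ be a square-integrable vector-valued function of independent variables $Z_1,\dots,Z_n$. Let $A$ be an independent random set that omits each index with probability at least $1/4$. For any functions $\psi_A$ of $Z_A$,
$$\operatorname{Var}(\psi):=\mathbb E\|\psi-\mathbb E\psi\|^2\le4\,\mathbb E\|\psi-\psi_A\|^2.$$
Indeed, each nonconstant term in the Hoeffding decomposition of $\psi$ is orthogonal to all functions of $Z_A$ with probability at least $1/4$.

**(F3) Finner's inequality** [17]. Let $Z_i$ be independent, let $g_F\ge0$ be functions of $Z_F$, and let weights $w_F>0$ satisfy $\sum_{F\ni i}w_F\le1$ for every $i$. Then $\mathbb E\prod_Fg_F^{w_F}\le\prod_F(\mathbb Eg_F)^{w_F}$.

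**(F4) Erasure capacity** [4]. If $T\subseteq\mathbb F_p^\ell$ contains each point independently with fixed probability $\delta$, then, uniformly in $d$ as $\ell\to\infty$,
$$p^{-\ell}\,\mathbb E\dim\mathrm{RM}(d,\ell)[T]=\big(\rho(d,\ell)+\delta-1\big)_++o(1).$$
The left side is the normalized equivocation on the erasure channel. For a limiting rate $R\in(0,1)$, its derivative in $\delta$ converges to the unit step at $1-R$ by [4]. The limiting rates $0$ and $1$ are immediate, and uniformity follows by passing to subsequences.

**(F5) Affine-invariant codes** [18]. For prime $p$, every nonzero linear space of functions $\mathbb F_p^m\to\mathbb F_p$ that is invariant under all invertible affine changes of variables equals $\mathrm{RM}(j,m)$ for some $j$.
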